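# Second-Order Tgds and GAV Mappings with Target Constraints Are Exponentially Hard to Learn

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAV schema mappings can be identified in polynomial time from labeling queries and equivalence queries. Ten Cate, Kolaitis, Qian, and Tan asked whether the same is true of second-order tuple-generating dependencies (SO tgds), and they raised the corresponding problem for mappings with target constraints. We prove unconditional exponential lower bounds for both classes. A learner for SO tgds must ask $2^{n^{\Omega(1)}}$ queries or write a hypothesis of that length, even with unlimited computing power, and even if the goal is a LAV mapping followed by a GAV mapping. This holds for arbitrary SO tgd hypotheses when the source schema may vary, and over fixed schemas for hypotheses with up to $n^{\Omega(1)}$ variables per target atom. The same bound holds, over fixed schemas, for GAV mappings with non-recursive full target tgds, against hypotheses made of arbitrary tgds and egds. Under a standard cryptographic assumption, SO tgds remain unlearnable when the black box reveals the whole chase and the hypotheses are arbitrary polynomial-time programs.

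**KEYWORDS:** schema mappings, exact learning, second-order tgds, target constraints, lower bounds

## 1 INTRODUCTION

A schema mapping is a set of logical constraints that says how data stored under a source schema is to be presented under a target schema. In a deployed system the constraints are often unavailable. All that remains is a program that accepts a source database and returns a target database. Recovering the constraints is then a problem in Angluin's model of exact learning [1]: a *labeling query* runs the program, and an *equivalence query* asks for an input on which a proposed mapping is wrong.

For GAV (global-as-view) mappings, this problem has a polynomial-time solution, due to ten Cate, Dalmau, and Kolaitis [7]. Ten Cate, Kolaitis, Qian, and Tan [8] turned that solution into a working reverse-engineering tool. They closed by asking how far the approach extends. Two of their questions concern mappings in which the effects of different constraints interact.

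The first is whether SO tgds are exactly learnable with labeling and equivalence queries. SO tgds are the language of composed mappings [12], so they describe black boxes that work in several stages. They also include the nested mappings generated by mapping tools [13]. The second is the learnability, up to conjunctive-query equivalence [10], of mappings whose specification includes target constraints.

Our aim is to show that efficient learnability fails in both directions. We prove three results.

1. **SO tgds are exponentially hard to learn** (Theorem 8). No complexity-theoretic assumption is needed. The hard goals are nested mappings of depth two, and each is the composition of a LAV mapping with a GAV mapping.
2. **A more informative black box does not restore efficiency** (Theorem 12). If there are pseudorandom functions of logarithmic depth, such goals cannot be learned efficiently even from the complete chase with anonymous nulls, in any efficiently evaluable hypothesis language.
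3. **One layer of target tgds makes GAV mappings exponentially hard to learn** (Theorem 13). This is again unconditional, and it holds even if the learner is told the source-to-target constraints.

The main difficulty lies in the first result. To make queries useless, we need many goals that almost all agree on each source instance. Their common behavior must nevertheless have no short description, even though each goal is short and nearly describes it. We obtain such goals from a randomized test for cliques. The test can err only where a vertex has two neighbors of the same color, and graphs in which this happens for many colors are accepted outright. We then show that every short hypothesis can be spliced, from its runs on several cliques, into a run on a graph that has no clique and in which this happens for few colors.

## 2 PRELIMINARIES AND EARLIER WORK

**Schemas and Instances.** An instance is a finite set of facts. Source instances contain constants only, while target instances may also contain nulls. Homomorphisms preserve facts and fix constants. The *core* of an instance is its smallest retract; homomorphically equivalent instances have isomorphic cores. We write $[k]$ for $\{1,\dots,k\}$. All walks are directed.

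**Schema Mappings.** A *tgd* is a sentence $\forall\mathbf x(\varphi\to\exists\mathbf y\,\psi)$, where $\varphi$ and $\psi$ are conjunctions of atoms. It is *full* if $\mathbf y$ is empty. An *egd* has an equality of variables as its right-hand side. A source-to-target tgd is *GAV* if it is full and $\psi$ is one atom, and *LAV* if $\varphi$ is one atom. A *target* constraint mentions only target relations. We omit universal quantifiers. We also write conjunctive queries in left-hand sides, with their bound variables renamed apart.

An *SO tgd* [12] has the form $\exists\mathbf f\bigwedge_i\forall\mathbf x_i(\varphi_i\to\psi_i)$, where $\mathbf f$ is a list of function symbols. Here $\varphi_i$ is a conjunction of equalities between terms and of source atoms over variables, and these atoms contain all of $\mathbf x_i$. The formula $\psi_i$ is a conjunction of target atoms over terms. The *width* of an SO tgd is the largest number of variables in one target atom.

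The *chase* of a source instance collects the facts of $\psi_i$ under all assignments that satisfy $\varphi_i$. Equalities are evaluated syntactically, and compound ground terms are treated as nulls.

**Universal Solutions and Labels.** A *solution* for $I$ is a target instance $J$ such that $(I,J)$ satisfies the mapping. It is *universal* if it has a homomorphism to every solution [9]. The chase with an SO tgd is a universal solution [12].

The *label* $\mathcal M(I)$ is the core of a universal solution for $I$, up to renaming of nulls [11]. If there is no universal solution, the label is a special symbol. For GAV mappings this is the label used in [8]. Mappings that always have universal solutions have the same labels exactly when they are conjunctive-query equivalent [10].

**Exact Learning.** The learner is given the schemas and a bound $n$ on the size of a goal $\mathcal G$. A labeling query on $I$ returns $\mathcal G(I)$. An equivalence query on $\mathcal H$ returns "yes" if all labels agree. Otherwise it returns an instance $I$ with $\mathcal H(I)\neq\mathcal G(I)$, together with $\mathcal G(I)$. We count the final output as an equivalence query.

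A learner is *efficient* if, at every moment, its running time is polynomial in $n$ and in the size of the largest counterexample so far [2]. A counterexample also refutes logical equivalence, so our lower bounds apply to learners that aim at logical equivalence as well.

### 2.1 Earlier Work on Learning Schema Mappings

**Theorem 1.** [7] *For every source schema and target schema, GAV mappings are efficiently exactly learnable with labeling and equivalence queries.*

The algorithm of [8] replaces equivalence queries by a set of examples and returns a fitting mapping no larger than the goal. Ten Cate and Dalmau [6] later showed that c-acyclic LAV mappings over fixed schemas are efficiently learnable with membership queries alone.

For the two classes studied here, enumeration identifies the goal with $2^{O(n)}$ equivalence queries. We know of no better upper bound, and of no earlier superpolynomial lower bound when both kinds of queries are allowed. We shall prove lower bounds of the following form.

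**Definition 2.** *A class of mappings is* exponentially hard to learn *with a given class of hypotheses if there is a $c>0$ with the following property. For every exact learner and every sufficiently large $n$, there are a goal of size at most $n$ and a run in which the learner asks $2^{n^c}$ queries, or writes a hypothesis of size at least $2^{n^c}$, before it has received any counterexample of size more than $n$.*

This rules out efficient learning, regardless of the computation allowed between queries.

## 3 THE LOWER BOUND FOR SO TGDS

We first state an adversary lemma and translate between SO tgds and labeled digraphs. We then construct the hard goals.

**The Adversary.** The next lemma is a standard argument in the style of [2, 15, 16].

**Lemma 3.** *Let $\mathcal G$ be a random mapping of size at most $n$, let $\Lambda$ be a function from source instances to labels, and let $B$ be a positive integer. Suppose that:*

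1. *$\Pr[\mathcal G(I)\ne\Lambda(I)]\le 1/(2B)$ for every source instance $I$;*
2. *for every permitted hypothesis $\mathcal H$ of size less than $B$, there is an instance $I_{\mathcal H}$ of size at most $n$ with $\mathcal H(I_{\mathcal H})\ne\Lambda(I_{\mathcal H})$.*

*Then every exact learner has a run, for some value of $\mathcal G$, in which it asks $B$ queries or writes a hypothesis of size at least $B$ before receiving a counterexample of size more than $n$.*

*Proof.* Answer labeling queries according to $\Lambda$. Answer an equivalence query $\mathcal H$ with $I_{\mathcal H}$ and $\Lambda(I_{\mathcal H})$. Stop after $B$ queries, or when a hypothesis of size at least $B$ appears.

At most $B$ instances have been labeled, so with probability at least $1/2$ the mapping $\mathcal G$ agrees with $\Lambda$ on all of them. For such a goal, every answer was truthful and every hypothesis answered was wrong. Hence the learner cannot have finished earlier. □

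By averaging, a randomized learner likewise fails to finish within these limits with probability at least $1/2$, for some goal.

**Encoding Sets as Source Instances.** Let $N\ge3$. We use two encodings of sets $U\subseteq[N]$. Each has Boolean conjunctive queries $q_1,\dots,q_N$ and instances $I_U$.

The *unary encoding* has source schema $\{A,P_1,\dots,P_N\}$, with all relations unary. It sets $q_j=\exists z\,P_j(z)$ and $I_U=\{A(a)\}\cup\{P_j(a):j\in U\}$, for a single constant $a$.

The *path encoding* has the fixed source schema $\{A,P,E\}$, with $A,P$ unary and $E$ binary. Let $\rho_j(x)$ be the conjunctive query saying that $x$ is the $j$-th vertex of an $E$-walk with $N$ vertices. Put $q_j=\exists x(\rho_j(x)\wedge P(x))$. The instance $I_U$ consists of two disjoint $E$-paths: a *main path* $v_1,\dots,v_N$ and a *spare path* with $N-1$ vertices. The relation $A$ holds everywhere. The relation $P$ holds on the spare path and at $v_j$ for $j\in U$.

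In both encodings, an arbitrary source instance $I$ determines the set $U(I)=\{j: I\models q_j\}$, and $U(I_U)=U$. We write $q_V$ for $\bigwedge_{j\in V}q_j$.

The spare path prevents a conjunctive query from expressing a disjunction. To state this, consider any schema of unary and binary relations. Interpret every binary relation as the edges of the two paths, and let every unary relation hold on the whole spare path. A *marking* is a set of additional unary facts on the main path.

**Lemma 4.** *Let $\varphi(\mathbf x)$ be a conjunctive query and $\mathbf a$ a tuple of vertices. If $\varphi(\mathbf a)$ holds under some marking, then there is a marking $W_0$ such that it holds under exactly the markings containing $W_0$.*

The proof is in the Appendix.

**Programs.** A *program* $\Pi$ over $[N]$ is a finite directed multigraph in which each arc carries a *guard* $V\subseteq[N]$. Let $\Pi[U]$ be the digraph formed by the arcs whose guards are contained in $U$. Under either encoding, $\Pi$ defines a mapping $\mathcal M_\Pi$ into one binary target relation $F$:

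$$\forall x\Big(A(x)\to\exists\mathbf y\bigwedge_{u\xrightarrow{V}v\ \text{in}\ \Pi}\big(q_V\to F(y_u,y_v)\big)\Big).$$

We call this a *program mapping*. It is a nested mapping of depth two. Replacing each $y_u$ by $f_u(x)$ turns it into an SO tgd of width one, without equalities or nested terms. Its chase on $I$ consists of disjoint copies of $\Pi[U(I)]$, made of nulls, with one copy for each element of $A$.

The mapping $\mathcal M_\Pi$ is also a LAV mapping followed by a GAV mapping. Take an intermediate relation $R_e$ for each arc $e$. The first mapping copies the source and has the constraint $A(x)\to\exists\mathbf y\bigwedge_{e:u\to v}R_e(y_u,y_v)$. The second has $q_V\wedge R_e(y,y')\to F(y,y')$ for each arc $e$ with guard $V$.

Fix $L\ge2$. A program *accepts* $U$ if $\Pi[U]$ has a walk with $L$ arcs. It is *layered* if its nodes are placed in layers $0,\dots,L$ and each arc leads from a layer to the next.

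Let $D$ be the layered digraph whose nodes are the pairs $(i,b)$ with $0\le i\le L$ and $b\in\{0,1\}$, except $(0,0)$ and $(L,1)$. Its arcs are $(i,b)\to(i+1,b')$ for $b\le b'$. It has no walk with $L$ arcs, since such a walk would lead from $(0,1)$ to $(L,0)$. Let $\Pi+D$ be the disjoint union, with empty guards on the arcs of $D$.

**Lemma 5.** *Let $\Pi$ be layered, and let $I$ have an $A$-fact. The label of $I$ under $\mathcal M_{\Pi+D}$ is the path with $L$ arcs if $\Pi$ accepts $U(I)$. Otherwise it is the core of $D$.*

*Proof.* The chase is layered, so it maps homomorphically to the path with $L$ arcs. If $\Pi$ accepts, the chase contains this path, which is a core.

If $\Pi$ rejects, map a node in layer $i$ to $(i,1)$ when it is reachable from layer $0$ in $\Pi[U(I)]$, and to $(i,0)$ otherwise. This is a homomorphism into $D$. Hence the chase is homomorphically equivalent to $D$. □

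**Example 6.** Let $L=2$, and let $\Pi$ be a path of two arcs with guards $\{1\}$ and $\{2\}$. Here $D$ consists of two disjoint arcs. If $A$ is nonempty, the label is a path of two arcs when $q_1$ and $q_2$ both hold, and a single arc in the other three cases. The black box reveals the conjunction and nothing else. □

Conversely, every hypothesis behaves like a program on the instances $I_U$.

**Lemma 7.** *Let $\mathcal H$ be an SO tgd of size $s$ and width $k$, with target schema $\{F\}$. There is a program $\Pi$ such that the chase of $I_U$ with $\mathcal H$ is $\Pi[U]$ for all $U$. It has at most $s$ arcs in the unary encoding, and at most $s(2N)^k$ arcs in the path encoding.*

*Proof.* In the chase, variables range over constants. An equality of terms is therefore either unsatisfiable or equivalent to a set of equalities between variables. After deleting clauses and identifying variables, we may assume that there are no equalities.

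Consider a target atom of a clause, together with an assignment to the variables of that atom. This gives a ground $F$-fact. Either the pair never produces this fact, or it does so exactly when $U$ contains a certain set $V$. This is immediate in the unary encoding and follows from Lemma 4 in the path encoding. In the second case, add the fact as an arc with guard $V$. There is one assignment per atom in the unary encoding, and there are at most $(2N)^k$ in the path encoding. □

**The Hard Goals.** We can now prove the main result.

**Theorem 8.** *Program mappings, and hence nested mappings and SO tgds, are exponentially hard to learn in each of the following settings. The target schema is one binary relation.*

*(a) The source schema consists of at most $n$ unary relations, and the hypotheses are arbitrary SO tgds.*

*(b) The source schema is $\{A,P,E\}$, and the hypotheses are arbitrary SO tgds of width at most $n^c$, for a suitable constant $c>0$.*

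*Proof.* For an integer $t\ge2$, put

$$\lambda=4t^3,\qquad K=4t\lambda^2,\qquad w=(K\lambda)^2,\qquad L=tK^2 .$$

Consider the vertex set $[K]\times[w]$, and call $i$ the *color* of the vertex $(i,\alpha)$. Identify $[N]$ with the set of undirected edges between vertices of different colors. Thus $2N\le K^2w^2\le w^3$, and every $U\subseteq[N]$ is a graph. For $y\in[w]^K$, let $C_y$ be the edge set of the complete graph on $\{(i,y_i):i\in[K]\}$. We call these sets *cliques*.

We need three properties of a graph $U$.

- A color $a$ is *forked* if some vertex of color $a$ has two neighbors that share a color.
- The graph is *crowded* if more than $K/2$ colors are forked.
- A color $a$ *passes* if it has a vertex $v$ such that, for every two distinct colors $i,j\ne a$, some triangle of $U$ consists of $v$, a vertex of color $i$, and a vertex of color $j$.

Define monotone Boolean functions $\Phi$ and $\Phi_{\mathbf a}$, for $\mathbf a\in[K]^t$, by

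$$\begin{aligned}\Phi(U)=1&\iff U\text{ is crowded or contains a clique},\\ \Phi_{\mathbf a}(U)=1&\iff U\text{ is crowded or all of }a_1,\dots,a_t\text{ pass}.\end{aligned}$$

**Claim 9.** *For every $U$ and a uniformly random $\mathbf a$, we have $\Pr[\Phi_{\mathbf a}(U)\ne\Phi(U)]\le2^{-t}$.*

If $U$ contains a clique, then every color passes. So there is no error when $\Phi(U)=1$.

Suppose that an unforked color passes, with witness $v$. Then $v$ has exactly one neighbor of each other color, and the required triangles make these neighbors pairwise adjacent. Hence $U$ contains a clique. It follows that, when $\Phi(U)=0$, only forked colors pass, and there are at most $K/2$ of them. This proves the claim.

**Claim 10.** *Each $\Phi_{\mathbf a}$ is computed by a layered program $\Pi_{\mathbf a}$ with $t^{O(1)}$ arcs.*

The construction is direct and is given in the Appendix.

**Claim 11.** *Every program that computes $\Phi$, layered or not, has more than $w^t/2$ arcs.*

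Suppose that $\Pi$ computes $\Phi$ and has $s\le w^t/2$ arcs. We construct a graph $U$ that is accepted although $\Phi(U)=0$.

*Step 1: discard wide guards.* Call a guard *wide* if its edges meet more than $t$ colors. A wide guard is contained in $C_y$ for at most a fraction $w^{-t}$ of all $y$. Hence, for at least half of all $y$, the clique $C_y$ contains no wide guard. For each such $y$, fix a walk with $L$ arcs in $\Pi[C_y]$. Every guard on this walk has at most $\binom t2<t^2/2$ edges.

*Step 2: cut the walks.* Divide each walk into $\lambda$ consecutive segments of $L/\lambda=K^2/(4t^2)$ arcs. The guards of one segment contain fewer than $K^2/8$ edges in total. Each of the $\lambda-1$ cut nodes is the head of an arc, so there are at most $s^{\lambda-1}$ sequences of cut nodes. Some sequence is therefore common to the walks of all $y$ in a set $Y$ with

$$|Y|/w^K\ \ge\ \tfrac12\,s^{-(\lambda-1)}\ >\ w^{-t\lambda}.$$

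*Step 3: choose nearly disjoint cliques.* We pick $y^1,\dots,y^\lambda\in Y$ one at a time. Given $y^1,\dots,y^{j-1}$, consider a uniformly random $y\in[w]^K$. The probability that $y_i\in\{y^1_i,\dots,y^{j-1}_i\}$ for at least $2t\lambda$ colors $i$ is at most

$$\binom K{2t\lambda}\Big(\frac\lambda w\Big)^{2t\lambda}\le\Big(\frac{K\lambda}{w}\Big)^{2t\lambda}=w^{-t\lambda}.$$

So some $y^j\in Y$ has fewer than $2t\lambda$ such colors. Call a color $i$ *private* if $y^1_i,\dots,y^\lambda_i$ are pairwise distinct. Fewer than $2t\lambda^2=K/2$ colors are not private.

*Step 4: splice.* Let $U_j$ be the union of the guards on the $j$-th segment of the walk of $y^j$. Then $U_j\subseteq C_{y^j}$ and $|U_j|<K^2/8$. Put $U=U_1\cup\dots\cup U_\lambda$. The chosen segments meet at the common cut nodes, so they form a walk with $L$ arcs in $\Pi[U]$. Thus $U$ is accepted.

A non-isolated vertex of $U$ with a private color belongs to exactly one clique $C_{y^j}$. Call $j$ its *owner*. All its edges in $U$ lie in $U_j$, so its neighbors have distinct colors. No private color is forked, and hence $U$ is not crowded.

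Finally, suppose that $U$ contains a clique. This clique has at least $K/2+1$ vertices with private colors. Any two of them are adjacent, so they all have the same owner $j$. Then $|U_j|\ge\binom{K/2+1}{2}>K^2/8$, a contradiction. Therefore $\Phi(U)=0$, which proves Claim 11.

We now apply Lemma 3. Let $\mathcal G=\mathcal M_{\Pi_{\mathbf a}+D}$ for a uniformly random $\mathbf a$. Let $\Lambda(I)$ be empty if $I$ has no $A$-fact. Otherwise, let it be the path with $L$ arcs if $\Phi(U(I))=1$, and the core of $D$ if $\Phi(U(I))=0$. By Lemma 5 and Claim 9, condition 1 holds with $B=2^{t-1}$.

Suppose that $\mathcal H$ agrees with $\Lambda$ on every $I_U$. Homomorphic equivalence preserves the existence of a walk with $L$ arcs, so the program given by Lemma 7 computes $\Phi$. In setting (a), Claim 11 shows that $\mathcal H$ has size more than $w^t/2$. In setting (b), if the width is at most $t/6$, then the size is more than

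$$\frac{w^t}{2(2N)^{t/6}}\ \ge\ \frac{w^{t/2}}2 .$$

Both quantities exceed $B$, so condition 2 holds.

The schemas, the goals, and the instances $I_U$ all have size at most $t^d$ for an absolute constant $d$. Taking $t=\lfloor n^{1/d}\rfloor$ and any $c<1/d$ completes the proof. □

## 4 BLACK BOXES THAT RETURN THE CHASE

A real black box need not compute cores, and a learner need not use SO tgds as hypotheses. We now allow both changes. A *chase query* returns the entire chase of a source instance, with its nulls renamed at random on each call. A hypothesis language is *evaluable* if the target instance that a hypothesis proposes for a source instance can be computed in polynomial time. A proposal is correct if it is homomorphically equivalent to the chase of the goal.

We assume that there is a pseudorandom function family [14] $f_\kappa:\{0,1\}^m\to\{0,1\}$ with circuits of fan-in two and depth $O(\log m)$. That is, no probabilistic polynomial-time algorithm can distinguish oracle access to a random member from oracle access to a random function with non-negligible advantage. Such families exist under the decisional Diffie–Hellman assumption, and also if factoring is hard [21].

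**Theorem 12.** *Under this assumption, program mappings from $\{A,P,E\}$ to $\{F\}$ are not efficiently exactly learnable with chase queries and equivalence queries, in any evaluable hypothesis language. Nor are they PAC learnable in polynomial time with chase queries in such a language.*

*Proof.* By Barrington's theorem [4], $f_\kappa$ is computed by polynomially many instructions $(i_j,\pi_{j,0},\pi_{j,1})$, for $0\le j<L$, where $i_j\in[m]$ and the $\pi_{j,b}$ are permutations of $[5]$. Applying the permutations $\pi_{j,x_{i_j}}$ in order gives the identity if $f_\kappa(x)=0$, and a 5-cycle if $f_\kappa(x)=1$. By inserting identity instructions, we may assume that $L\ge3$ depends only on $m$ and that the indices $i_j$ run cyclically through all of $[m]$.

Identify $[N]$ with $[m]\times\{0,1\}$. The program $\Pi_\kappa$ has node set $\mathbb Z_L\times[5]$ and two kinds of arcs:

- $(j,r)\to(j+1,\pi_{j,b}(r))$ with guard $\{(i_j,b)\}$, for all $j,r,b$;
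- $(j,r)\to(j+1,r')$ with guard $\{(i,0),(i,1)\}$, for all $j,r,r',i$.

Up to isomorphism, $\Pi_\kappa[U]$ falls under one of three cases.

1. If $U$ contains both $(i,0)$ and $(i,1)$ for some $i$, then all arcs between consecutive layers are present.
2. Otherwise, suppose that $U$ contains neither for some $i$. Consecutive layers are then joined by a perfect matching or by nothing, and the latter occurs at least once. The digraph is five disjoint copies of a proper subgraph of the $L$-cycle, and this subgraph depends only on $U$.
3. Otherwise $U=U_x=\{(i,x_i):i\in[m]\}$ for some $x$. The digraph is five disjoint $L$-cycles if $f_\kappa(x)=0$, and one $5L$-cycle if $f_\kappa(x)=1$.

The set $U(I)$ is computable in polynomial time. So every chase query to $\mathcal M_{\Pi_\kappa}$ can be simulated with at most one call to $f_\kappa$. Moreover, $f_\kappa(x)=0$ exactly when a correct proposal for $I_{U_x}$ has a closed walk of length $L$. This test turns every evaluable hypothesis into a polynomial-time predictor for $f_\kappa$.

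Given an efficient exact learner and an oracle $g$, run the learner with this simulation, using $g$ in place of $f_\kappa$. At each equivalence query, compare the predictor with $g$ on $m$ fresh random strings. If it errs on $x$, return $I_{U_x}$ as a counterexample. If it makes no error, accept. Reject if the learner's polynomial time bound expires.

When $g=f_\kappa$, the simulated answers are truthful, so we accept. When $g$ is random, each of the polynomially many comparisons is passed with exponentially small probability. This contradicts pseudorandomness.

For a PAC learner [24], draw examples $I_{U_x}$ with uniform $x$, and set both error parameters to $1/4$. On a fresh string, the resulting predictor is right with probability at least $9/16$ when $g=f_\kappa$. When $g$ is random, it is right with probability at most $1/2+o(1)$. This is again a contradiction. □

The proof works with either encoding and evaluates hypotheses only on the instances $I_U$. It therefore also covers arbitrary SO tgd hypotheses in the unary encoding, and those of bounded width in the path encoding.

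## 5 THE LOWER BOUND FOR TARGET CONSTRAINTS

The goals of Section 3 hide a computation among nulls. The goals in this section have no nulls, so the learner sees every fact that they derive.

**Theorem 13.** *Fix the source schema $\{E,P\}$ and the target schema $\{E',T,Z\}$, where $E,E'$ are binary and the other relations are unary. GAV mappings with non-recursive full target tgds are exponentially hard to learn. This holds even if the learner is told the source-to-target constraints, and even if hypotheses are arbitrary finite sets of tgds and egds whose left-hand sides may mix source and target atoms.*

*Proof.* Let $t\ge2$ and $k=2t^2$. A *cell* is a pair $c=(r,a)\in[k]\times[t]$, and $r$ is its *row*. Identify $[N]$ with the following set of symbols, where $c$ ranges over cells:

$$b_c,\qquad d_{p,c}\ \ (p\in[kt/2]),\qquad g_{c,i}\ \ (i\in[k]).$$

The *productions* are, for all values of the indices with $a'\ne a$,

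$$\{d_{p,c}\}\Rightarrow g_{c,i},\qquad\qquad\{b_{(r,a')},\,b_{(i,a'')}\}\Rightarrow g_{(r,a),i}.$$

Let $\overline U$ consist of $U$ and all symbols produced from subsets of $U$. The *forbidden sets* are the singletons $\{g_{c,i}\}$ and the pairs $\{d_{p,c},d_{p,c'}\}$ with $c\ne c'$. Call $U$ *clean* if it contains no forbidden set. Call it *complete* if it contains some $b_{(r,a)}$ for every row $r$.

We use the path encoding without $A$. Let $\rho'_j$ and $q'_j$ be $\rho_j$ and $q_j$ with $E',T$ in place of $E,P$. Let $\theta$ say that there is an $E$-walk with $N+1$ vertices. All goals have the same GAV constraints:

$$\begin{aligned}
&E(x,y)\to E'(x,y),\qquad P(x)\to T(x),\qquad \theta\wedge\rho_1(x)\to Z(x),\\
&q_V\wedge\rho_g(x)\to T(x)\quad\text{for each production }V\Rightarrow g,\\
&q_V\wedge\rho_1(x)\to Z(x)\quad\text{for each forbidden set }V.
\end{aligned}$$

To obtain a random goal $\mathcal G$, independently draw $3t$ lists of $t$ independent uniform cells. For each list $R$, add the target tgd

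$$\bigwedge_{c\in R,\ i\in[k]}q'_{g_{c,i}}\ \wedge\ \rho'_1(x)\ \to\ Z(x).$$

In the label of an instance $I$, the relations $E'$ and $T$ do not depend on the lists. The relation $Z$ is either empty or equal to $\rho_1(I)$.

Call $I$ *regular* if $\rho_1(I)\ne\emptyset$, the query $\theta$ fails, and $U(I)$ is clean. On an instance that is not regular, all goals give the same label, and we let $\Lambda(I)$ be that label. For regular $I$, let $\Lambda(I)$ have the common $E'$ and $T$, with $Z=\rho_1(I)$ if $U(I)$ is complete and $Z=\emptyset$ otherwise.

**Claim 14.** *For every $I$, we have $\Pr[\mathcal G(I)\ne\Lambda(I)]\le3t\,2^{-t}$.*

Let $I$ be regular and put $U=U(I)$. Every $\rho_j$ has an answer. No element satisfies two different $\rho_j$, since this would give a walk with more than $N$ vertices. Hence $q'_j$ holds in the label exactly when $j\in\overline U$.

Call a cell $c$ *lit* if $g_{c,i}\in\overline U$ for all $i$. Then $Z$ is nonempty exactly when some list contains only lit cells.

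If $U$ is complete, each row has at most one unlit cell. A list is then entirely lit with probability at least $(1-1/t)^t\ge1/4$. All lists fail with probability at most $(3/4)^{3t}<2^{-t}$.

If $U$ has no $b$-symbol in some row $i$, then $g_{c,i}$ can be produced only from a symbol $d_{p,c}$. As $U$ is clean, at most $kt/2$ cells are lit, which is half of all cells. Some list is entirely lit with probability at most $3t\,2^{-t}$. This proves the claim.

**Claim 15.** *A hypothesis $\mathcal H$ that agrees with $\Lambda$ on $I_U$ for all clean $U$ contains at least $2^t$ tgds.*

These instances are regular. Tgds and egds are preserved under retractions, so $\Lambda(I_U)$ is itself a universal solution for $I_U$ under $\mathcal H$. Let $J_U$ be $\Lambda(I_U)$ without its $Z$-facts. The instance $I_U\cup J_U$ has the form considered in Lemma 4. On its main path, $P$ marks $U$ and $T$ marks $\overline U$.

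For $y\in[t]^k$, put $U_y=\{b_{(r,y_r)}:r\in[k]\}$. This set is clean and complete, and

$$g_{(r,a),i}\in\overline{U_y}\iff y_r\ne a.$$

The instance $J_{U_y}\cup\{Z(v_1)\}$ is a universal solution, so $J_{U_y}$ is not a solution. Deleting $Z(v_1)$ can violate only a tgd with $Z$ in its right-hand side. Hence $\mathcal H$ has such a tgd whose left-hand side is satisfied in $I_{U_y}\cup J_{U_y}$. We say that this tgd *serves* $y$.

Fix a tgd that serves some $y$, and apply Lemma 4 to the existential closure of its left-hand side. We obtain sets $V\subseteq U_y$ and $V'\subseteq\overline{U_y}$ such that, for clean $U$, the left-hand side is satisfied in $I_U\cup J_U$ exactly when $V\subseteq U$ and $V'\subseteq\overline U$. Say that row $r$ is *touched* if $V\cup V'$ contains a symbol $b_{(r,a)}$ or $g_{(r,a),i}$.

Suppose that at most $k/2$ rows are touched. These rows contain at most $kt/2$ cells, so we can give the cells distinct numbers $p(c)\in[kt/2]$. Put

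$$U^*=\{b_{(r,y_r)}: r\text{ is touched}\}\cup\{d_{p(c),c}: c\text{ lies in a touched row}\}.$$

This set is clean and not complete, so $J_{U^*}$ is a solution without $Z$-facts. But $V\subseteq U^*$ and $V'\subseteq\overline{U^*}$, so the tgd is violated. This is a contradiction.

Thus more than $k/2=t^2$ rows are touched. Each touched row $r$ excludes at least one value of the $r$-th coordinate of the tuples served. The tgd therefore serves at most a fraction $(1-1/t)^{t^2}\le2^{-t}$ of $[t]^k$. Every tuple is served, so Claim 15 follows.

The goals and the instances $I_U$ have size $t^{O(1)}$. Choose $t=n^{\Omega(1)}$ so that these sizes are at most $n$, and apply Lemma 3 with $B=\lfloor2^t/(6t)\rfloor$. □

## 6 OTHER RELATED WORK

The closest unconditional lower bound that we know of is due to Konev, Lutz, Ozaki, and Wolter [20]. They showed that $\mathcal{EL}$ ontologies cannot be learned with polynomially many membership and equivalence queries of polynomial size. Ozaki, Persia, and Mazzullo [23] studied the learning of ontologies up to query inseparability, an analogue of conjunctive-query equivalence.

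Khardon's algorithm for Horn theories [17] may query arbitrary interpretations. In Section 5 the learner controls only the source, and the proof depends on this restriction. On the practical side, Khurana and Haritsa [18] extract a class of SQL queries from black-box applications.

Several of our tools have known origins. The digraph $D$ is a frontier of the directed path in the sense of [6], a construction that goes back to Nešetřil and Tardif [22]. Grouping the runs of a nondeterministic branching program by a few intermediate nodes is a technique of Borodin, Razborov, and Smolensky [5]. Cryptographic hardness in the presence of membership queries goes back to [3, 14, 24]. The fact that relabeling the layers of a Barrington program conceals everything except its product is Kilian's [19]. To our knowledge, the function $\Phi$ with Claims 9–11, the construction of Section 5, and the consequences for schema mappings are new.

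## 7 CONCLUDING REMARKS

The efficient learnability of GAV mappings is lost when a LAV step is placed before the mapping, and also when one layer of target tgds is placed after it. In both cases the obstacle is a lack of information, so faster solvers cannot remove it. Together with enumeration, our bounds determine the cost of learning as $2^{n^{\Theta(1)}}$. We have not tried to optimize the exponent.

Our results have two limitations. For SO tgds, they do not cover the combination of a fixed source schema with hypotheses of unrestricted width, whose chase may be exponentially large. For chase queries, our lower bound is conditional.

The proofs also suggest where positive results might be found. Theorem 12 relies on nulls being renamed between runs, so it would be useful to know what can be learned when each Skolem term always receives the same opaque identifier. Theorem 13 relies on large, unknown target constraints. It leaves open the case in which the target constraints are known and only the source-to-target part is hidden.

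## 8 APPENDIX: PROOFS

**Proof of Lemma 4.** It suffices to treat each connected component of $\varphi$ and to take the union of the resulting markings. Call an assignment to the variables of a component a *placement* if it satisfies the binary atoms and agrees with $\mathbf a$. By assumption, a placement exists. Its image is a subpath of one of the two paths. Two placements into the same path differ by a shift.

If the component contains a free variable, the placement is unique. Let $W_0$ consist of the unary facts that it requires on the main path.

Now suppose that the component has no free variable. If some placement has fewer than $N$ vertices in its image, it can be moved into the spare path, where all unary atoms hold. We then take $W_0=\emptyset$. Otherwise every placement is onto the main path. No shift is possible, so the placement is again unique and determines $W_0$. □

**Proof of Claim 10.** For a color $a$, we build a block with one entry node and one exit node, $K^2$ layers apart. They are joined by $w$ internally disjoint chains, one for each vertex $v$ of color $a$. Each chain has one step for each pair $(i,j)\in[K]^2$.

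If $a,i,j$ are distinct, the step consists of $w^2$ parallel arcs. Their guards are the edge sets of the possible triangles through $v$ with other vertices of colors $i$ and $j$. Otherwise the step is one arc with an empty guard. The exit is reachable from the entry exactly when $a$ passes. Placing the blocks for $a_1,\dots,a_t$ in series gives a program on layers $0,\dots,L$ that accepts exactly when all these colors pass.

A second, disjoint program counts forked colors. In layer $i$ it has nodes $(i,h)$, for $0\le h\le i\le K$. There is an arc $(i-1,h)\to(i,h)$ with an empty guard. For every pair of edges joining one vertex of color $i$ to two distinct vertices of a common color, there is an arc $(i-1,h)\to(i,h+1)$ guarded by that pair. Each node $(K,h)$ with $h>K/2$ is followed by a path of $L-K$ arcs with empty guards. A walk with $L$ arcs must start at $(0,0)$, and one exists exactly when the graph is crowded.

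The union of the two programs computes $\Phi_{\mathbf a}$. It has $O(tK^2w^3+K^3w^3+KL)=t^{O(1)}$ arcs. □
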